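# The oracle complexity of smooth robust optimization with many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order methods for robust optimization typically evaluate all $m$ uncertain constraints in every iteration. We determine, up to logarithmic factors, how many evaluations are needed when the constraints are smooth and convex-concave. If $\kappa_x$ and $\kappa_z$ are the effective condition numbers in the decision and in the uncertainty, the answer is
$$m(\kappa_x\kappa_z)^{1/3}+m\sqrt{\kappa_z}+\sqrt{m\kappa_x\kappa_z}.$$
The formula covers problems with and without strong convexity and strong concavity. The upper bound is attained by a randomized algorithm based on the perspective-lifted Lagrangian. It needs no Slater point and depends only logarithmically on the size of the gradients. The lower bound holds for all randomized algorithms. In particular, when $\kappa_x\le\min\{m,\sqrt{\kappa_z}\}$, solving the robust problem has the same complexity as checking the feasibility of one decision.

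## 1. Introduction

A robust optimization (RO) problem asks for a decision that satisfies its constraints in every scenario (Ben-Tal et al. 2009):
$$\min_{x\in X}\ c^\top x\quad\text{s.t.}\quad f_i(x):=\max_{z\in Z^i}g_i(x,z)\le0,\quad i\in[m].\tag{1}$$
Here $g_i$ is convex in $x$ and concave in $z$. Checking a single decision already takes $m$ concave maximizations, known as pessimizations. This paper asks how much more it takes to find a good one.

**Standard methods.** Robust counterparts and cutting-set methods (Mutapcic and Boyd 2009) rely on a tractable dual or an exact pessimizer. Methods based on online learning (Ben-Tal et al. 2015, Ho-Nguyen and Kılınç-Karzan 2018) work with the $g_i$ directly and take about $\epsilon^{-2}$ iterations.

Postek and Shtern (2021) apply saddle-point algorithms to a Lagrangian that is made convex-concave by the perspective lifting noted by Ho-Nguyen and Kılınç-Karzan. They obtain $O(\epsilon^{-2})$ iterations in general and $O(\epsilon^{-1})$ for biaffine constraints. Other smooth constraints do not benefit, because the perspective of a smooth function is not smooth near a zero multiplier. Tu et al. (2024) use a max-min-max formulation instead. Yao et al. (2023) and Thilakasiri and Boob (2026) reach $O(\epsilon^{-1})$ iterations for smooth constraints, and $O(\epsilon^{-1/2})$ when both strong convexity and strong concavity hold.

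**The cost of many constraints.** Each of these iterations costs $m$ evaluations. Two special cases are better understood.

- For $m=1$ the complexity is $\tilde\Theta(\sqrt{\kappa_x\kappa_z})$ (Lin et al. 2020, Ouyang and Xu 2021, Zhang et al. 2022). Podlipnova et al. (2027) refine this to separate block constants.
- If the $f_i$ themselves can be evaluated, Carmon et al. (2021) minimize their maximum with $\tilde O(m\epsilon^{-2/3}+\sqrt m\,\epsilon^{-1})$ evaluations, for $1$-Lipschitz and $\epsilon^{-1}$-smooth $f_i$. Carmon et al. (2024) obtain $\tilde O(m\epsilon^{-1/3}+\epsilon^{-2})$ for $1$-smooth $f_i$.

Running the latter methods with an inner pessimizer multiplies their cost by $\sqrt{\kappa_z}$.

**Research questions.**

1. *How many evaluations of the individual $g_i$ does a smooth RO problem require, as a function of $m$ and of the curvature in both variables?*
2. *Does the cost of pessimization multiply the cost of optimization, or merely add to it?*

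**Contribution.** We prove matching bounds (Theorems 1 and 2) of order
$$\mathcal C:=m(\kappa_x\kappa_z)^{1/3}+m\sqrt{\kappa_z}+\sqrt{m\kappa_x\kappa_z}.\tag{2}$$
The middle term is the cost of pessimizing each constraint once. The other two terms are necessary even with an exact pessimization oracle, so the costs add. Table 1 lists four consequences.

**Table 1.** Constraint evaluations, with unit smoothness constant and diameters, omitting logarithms. Strong convexity of an objective is covered by Remark 1.

| Strong convexity | Strong concavity | Yao et al. (2023), $m$ per iteration | This paper |
|---|---|---|---|
| none | none | $m/\epsilon$ | $m\epsilon^{-2/3}+\sqrt m/\epsilon$ |
| none | $\mu_z\ge\epsilon$ | $m/\epsilon$ | $m(\mu_z\epsilon)^{-1/3}+\sqrt{m/(\mu_z\epsilon)}$ |
| constant | none | $m/\epsilon$ | $m/\sqrt\epsilon$ |
| constant | constant | $m/\sqrt\epsilon$ | $m$ |

Two devices make the upper bound possible.

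The first handles the nonsmoothness of the perspective. We accelerate the uncertain parameters by averaging them in the lifted space. A step for constraint $i$ is then expensive only if it increases that constraint's accumulated multiplier $\lambda_i$ by a noticeable factor. The extra costs therefore telescope to a multiple of the total increase of $\log\lambda_i$.

The second handles large gradients, which are unavoidable at high accuracy. A tiny change of $x$ can turn a slack constraint into a violated one, so we cannot predict which constraints will need expensive steps. We take such steps only on demand and then forbid the multiplier that triggered them to decrease. The growth of $\lambda_i$ thus pays for all of them.

**Earlier ideas used here.** The outer gap reduction is that of level methods (Lan 2015). Bounding the number of passes by the movement of the iterates follows Carmon et al. (2021) and Karmarkar et al. (2026). Our random refreshing of cuts adapts dual coordinate ascent (Shalev-Shwartz and Zhang 2013, Mairal 2015). Momentum through averaging is as in Nesterov (2018) and Cutkosky (2019). Halving a weight at each new record is a savings rule from sequential betting (Dawid et al. 2011). The lower bound builds on the randomly rotated chains of Woodworth and Srebro (2016) and Carmon et al. (2021).

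**Paper structure.** Section 2 states the setting and the results. Section 3 describes the algorithm and Section 4 analyzes it. Section 5 proves the lower bound and Section 6 concludes. One technical proof is in the Appendix.

**Notation.** Norms are Euclidean, except for $\|\cdot\|_1$. The ball of radius $\rho$ around $x$ is $B(x,\rho)$. We write $\max W_i$ for the maximum of a function $W_i$ over $Z^i$.

## 2. Problem setting and assumptions

### 2.1. Introduction

We study
$$F^*=\min_{x\in X}F(x),\qquad F(x):=\max_{i\in[m]}f_i(x),\tag{3}$$
and recover (1) in Corollary 1.

**Assumption 1.** The sets $X\subset\mathbb R^n$ and $Z^i\subset\mathbb R^{d_i}$ are nonempty, convex and compact, with diameters at most $R$ and $D$, respectively.

**Assumption 2.** On $\mathbb R^n\times Z^i$, the function $g_i$ has an $L$-Lipschitz gradient. It is $\mu_x$-strongly convex in $x$ and $\mu_z$-strongly concave in $z$, where $\mu_x,\mu_z\ge0$.

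**Assumption 3.** On $X\times Z^i$ we have $|g_i|+R\|\nabla_xg_i\|\le G$.

The sets and constants are known. An *oracle call* takes $i$ and $(x,z)\in X\times Z^i$ and returns $g_i(x,z)$ and $\nabla g_i(x,z)$. We count only oracle calls. Between calls, our algorithm solves convex programs whose data it has already collected.

For an accuracy $0<\epsilon\le L\min\{R^2,D^2\}$, put
$$\kappa_x=\frac{L}{\max\{\mu_x,\epsilon/R^2\}},\qquad \kappa_z=\frac{L}{\max\{\mu_z,\epsilon/D^2\}}.$$
The notation $\tilde O$ hides a fixed power of $\log(2+m\kappa_x\kappa_z(G+LD^2)/\epsilon)$.

### 2.2. Main results

**Theorem 1.** *Under Assumptions 1–3, a randomized algorithm returns $x\in X$ and a number $l$ with $l\le F^*\le F(x)\le l+\epsilon$. Its output is always correct, and its expected number of oracle calls is $\tilde O(\mathcal C)$.*

**Theorem 2.** *There are absolute constants $c_0,C>0$ with the following property. Let $\mu_x,\mu_z\le L/2$ and $\kappa_x\kappa_z\ge C$. For every randomized algorithm making at most $c_0\mathcal C$ calls, there is an instance in sufficiently high dimension, with $G=O(L(R+D)^2)$ and $F^*\le0$, on which its output satisfies $F(x)\le\epsilon$ with probability less than $2/3$.*

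Since $F^*\le0$ in Theorem 2, the lower bound applies to both (1) and (3). By Markov's inequality it also applies to the expected cost in Theorem 1.

**Corollary 1.** *Suppose that (1) is feasible, with optimal value $\mathrm{OPT}$. Then a point $x\in X$ with $F(x)\le\epsilon$ and $c^\top x\le\mathrm{OPT}+\epsilon$ can be found with $\tilde O(\mathcal C\log(2+R\|c\|/\epsilon))$ expected calls.*

*Proof.* One run on $X$ gives an $\epsilon$-feasible point. Then bisect on $t$, running the algorithm on $X\cap\{c^\top x\le t\}$. If $l>0$, then $\mathrm{OPT}>t$. Otherwise we obtain an $\epsilon$-feasible point of value at most $t$. ∎

**Remark 1.** Suppose that the objective in (1) is a smooth, strongly convex $f_0$, and that some optimal multiplier vector has $\ell_1$-norm at most $\bar\lambda$. Apply Theorem 1 to the functions $f_0$ and $f_0+(\bar\lambda+1)g_i$. Their worst case is the exact penalty $f_0+(\bar\lambda+1)[F]_+$, whose $\epsilon$-minimizers are $\epsilon$-optimal and $\epsilon$-feasible.

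### 2.3. Conversion to a gap-reduction problem

Sections 3 and 4 prove the following statement.

**Proposition 1.** *Let the $g_i$ be $\mu$-strongly concave with $\mu>0$, and write $\kappa_z=L/\mu$. Let $x_0\in X$, $|\tau|\le G$, $\Delta\ge\epsilon/4$, $\rho>0$ and $\kappa\ge1$ satisfy $F(x_0)\le\tau+\Delta$ and $L\rho^2/\Delta\le\kappa$. Then, with*
$$\tilde O\big(m(\kappa\kappa_z)^{1/3}+m\sqrt{\kappa_z}+\sqrt{m\kappa\kappa_z}\big)$$
*expected calls, one can either certify that $F>\tau$ on $X\cap B(x_0,\rho)$, or find $\bar x\in X$ with $F(\bar x)\le\tau+\frac34\Delta$.*

*Proof of Theorem 1.* If $\mu_z<\epsilon/D^2$, subtract $\frac{\epsilon}{2D^2}\|z-z_i^0\|^2$ from $g_i$, for some $z_i^0\in Z^i$. This lowers $F$ by at most $\epsilon/2$ and at most doubles $L$. It therefore suffices to reach accuracy $\epsilon/2$ on a problem whose condition number in $z$ is at most $2\kappa_z$.

Maintain a point $x_0$ and bounds $l\le F^*\le F(x_0)\le u$, starting from Assumption 3. While $u-l>\epsilon/2$, apply Proposition 1 with
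$$\tau=\frac{u+l}2,\qquad\Delta=\frac{u-l}2,\qquad\rho^2=\min\{R^2,4\Delta/\mu_x\},\qquad\kappa=8\kappa_x.$$
The ball $B(x_0,\rho)$ contains a minimizer of $F$. So we may either set $l=\tau$, or set $x_0=\bar x$ and $u=\tau+\frac34\Delta$. In both cases $u-l$ is multiplied by at most $7/8$. ∎

## 3. Algorithm for the gap-reduction problem

### 3.1. Parameters and certificates

Let $K=\lceil C_1\log(2+m\kappa\kappa_z(G+LD^2)/\epsilon)\rceil$, where $C_1$ is a sufficiently large absolute constant. Set
$$N=48K(\kappa\kappa_z)^{1/3}+\sqrt{\kappa_z}+\sqrt{\kappa\kappa_z/m}.$$
Our goal is to use $\tilde O(mN)$ calls. Subtract $\tau$ from all $g_i$, rescale both variables by $\rho$, and rescale the function values, so that
$$\tau=0,\qquad\rho=1,\qquad\Delta=K/N,\qquad L\le\kappa K/N.$$
This leaves $\kappa_z$ unchanged. Define
$$\delta=\frac1N,\quad H=48K,\quad\eta=2^{-K},\quad s=\max\Big\{1,\frac{\kappa_z}N\Big\},\quad\sigma=\max\Big\{1,\frac N{\kappa_z}\Big\},\quad\Lambda=\frac{2K\kappa\kappa_z}{N^2}.$$
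The numbers $s$ and $\sigma$ are momentum factors for $z$ and $x$, and at most one of them exceeds $1$. The choice of $N$ gives
$$s,\sigma\le N,\qquad H\delta\le1,\qquad\Lambda\le2Km,\qquad2\eta+4\Lambda H\delta\le1/K.\tag{4}$$

The algorithm maintains two certificates.

**Upper certificate.** It consists of a weight $\Theta\ge N$, a point $\bar x\in X$ and quadratics $W_i$ with Hessian $-\Theta\mu I$ such that
$$\Theta g_i(\bar x,\cdot)\le W_i\quad\text{on }Z^i.\tag{5}$$

**Lower certificate.** Call a pair $(\zeta,b)$ *admissible* for $i$ if $\zeta\in Z^i$ and $b$ is an affine minorant of $g_i(\cdot,\zeta)$ on $\mathbb R^n$. By concavity in $z$, convex combinations of admissible pairs are admissible. We maintain admissible pairs $(\bar z_i,a_i)$ and multipliers $\lambda_i>0$, and put
$$J(x)=\tfrac12\|x-x_0\|^2+\sum_i\lambda_ia_i(x),\qquad J^*=\min_XJ,\qquad y=\arg\min_XJ.$$
The sum minorizes the lifted Lagrangian at the dual point $(\lambda_i\bar z_i,\lambda_i)_{i\in[m]}$. If $J^*>1/2$, then no point of $X\cap B(x_0,1)$ has $F\le0$.

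### 3.2. Increment functions

A round with step $\theta\in(0,1]$ tries to add a point $v$, with weight $\theta$, to the average $\bar x$. Define
$$h_i(v,z)=\sigma g_i\Big(\bar x+\frac{v-\bar x}\sigma,z\Big)-\frac{\sigma-1}\Theta W_i(z).$$
This function is convex in $v$ and $\mu$-strongly concave in $z$. By (5) and convexity, $h_i\le g_i$, with equality when $\sigma=1$.

A *majorant at $v$* is a quadratic $Q_i$ with Hessian $-\mu I$ such that $Q_i\ge h_i(v,\cdot)$ on $Z^i$. Given majorants, we may update
$$\Theta^+=\Theta+\theta,\qquad\bar x^+=(\Theta\bar x+\theta v)/\Theta^+,\qquad W_i^+=W_i+\theta Q_i.\tag{6}$$
This preserves (5). Indeed, $\bar x^+$ averages $\bar x$ and $\bar x+(v-\bar x)/\sigma$ with nonnegative weights $\Theta-\theta(\sigma-1)$ and $\theta\sigma$. Hence $\Theta^+g_i(\bar x^+,\cdot)\le W_i+\theta h_i(v,\cdot)$.

For $\beta\in[1,s]$, define the *increment function*
$$\phi_i^\beta(v)=\max_{z\in Z^i}\Big\{W_i(z)+\theta\beta\,h_i\Big(v,\bar z_i+\frac{z-\bar z_i}\beta\Big)\Big\}-\theta(\beta-1)a_i(v)-\max W_i.\tag{7}$$

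**Lemma 1.**

*(i) The function $\phi_i^\beta$ is convex with a $\Lambda$-Lipschitz gradient on $\mathbb R^n$, and it is nondecreasing in $\beta$.*

*(ii) For $v\in X$, $O(K(1+s/\beta))$ calls produce an affine function $\ell$, an admissible pair $(\zeta,b)$ and a majorant $Q_i$ at $v$ such that*
$$\ell\le\phi_i^\beta,\qquad\ell(v)\ge\phi_i^\beta(v)-\eta,\qquad\ell\le\theta[\beta b-(\beta-1)a_i],\tag{8}$$
$$\max(W_i+\theta Q_i)-\max W_i\le\phi_i^\beta(v)+\eta.\tag{9}$$

*(iii) With $O(Km\sqrt{\kappa_z})$ calls one can construct an upper certificate with $\Theta=N$, $\bar x=x_0$ and $\max W_i\le K+1$.*

The proof is in the Appendix. We refer to (ii) as *evaluating* $\phi_i^\beta$ at $v$, and to $\ell$ as a *cut*.

A large $\beta$ makes evaluation cheap. However, by (8), using the cut with multiplier $d$ withdraws mass $d\theta(\beta-1)$ from $\lambda_i$. Cheap cuts therefore have limited capacity.

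### 3.3. One round

A round receives a step $\theta$ and a positive probability vector $q$ on $[m]$. Define capacities and increment functions by
$$c_{i0}=15Hq_i,\qquad c_{ij}=2^{j-K}\ \ (j\in[K]),$$
$$\beta_{ij}=\min\Big\{s,\ 1+\frac{\lambda_i}{(K+1)\theta c_{ij}}\Big\},\qquad\phi_{ij}=\phi_i^{\beta_{ij}}.$$

The *main function* $\phi_{i0}$ is modeled by the maximum $\hat\phi_i$ of its cuts collected in the round. The *guards* $\phi_{i1}\ge\dots\ge\phi_{iK}$ are opened in order. Opening guard $j$ means evaluating it at $y$, which gives a fixed cut $\ell_{ij}$. Let $j_i$ be the last open guard of constraint $i$.

Define $\chi$ by $\chi(0)=0$ and $\chi'(t)=e^{\min\{t,2\}}$. It is convex and increasing, with $\chi'(t)-1\le\chi(t)\le t\chi'(t)$. Put
$$\Psi(x)=\sum_iq_i\chi(\hat\phi_i(x)),\qquad p(\nu)=\delta\min\{H\nu,\,2-\nu\}.$$
For a parameter $\nu_0>0$, the *model* is
$$\begin{aligned}\mathcal M(x)={}&J(x)+\max_{\nu\in[\nu_0,2\nu_0]}\{\nu\Psi(x)+p(\nu)\}\\&+\sum_i\Big(\sum_{1\le j<j_i}c_{ij}\big(\ell_{ij}(x)-\tfrac jK\big)+c_{ij_i}\big[\ell_{ij_i}(x)-\tfrac{j_i}K\big]_+\Big).\end{aligned}$$

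Let $v$ minimize $\mathcal M$ over $X$, and let $\mathcal M^*=\mathcal M(v)$. The optimality conditions provide:

- a number $\nu$ attaining the maximum at $v$, for which we set $d_{i0}=\nu q_i\chi'(\hat\phi_i(v))$;
- a convex combination $\ell_{i0}$ of the main cuts active at $v$;
- a subgradient $d_{ij_i}\in[0,c_{ij_i}]$ of the hinge, together with $d_{ij}=c_{ij}$ for $1\le j<j_i$.

These can be chosen so that $v$ also minimizes over $X$ the function
$$\mathcal L(x)=J(x)+\sum_i\sum_{j=0}^{j_i}d_{ij}\ell_{ij}(x).$$
By convexity,
$$\mathcal M(x)\ge\mathcal M^*+\mathcal L(x)-\mathcal L(v)\ge\mathcal M^*+\tfrac12\|x-v\|^2,\qquad x\in X.\tag{10}$$

> **SETTLE.** Minimize $\mathcal M$, compute the multipliers, and apply the first applicable rule.
>
> 1. If $\min_X\frac12(J+\mathcal L)\ge J^*+H\delta/4$, end the round as *null*.
> 2. If $\nu=2\nu_0$, double $\nu_0$ and repeat SETTLE.
> 3. If $d_{ij_i}=c_{ij_i}$ for some $i$, open the next guard of $i$ and repeat SETTLE.
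> 4. Otherwise the model is *settled*.

Put $\omega_i=1+30\Lambda Hq_i$ and $S=\sum_i\omega_i$.

> **ROUND**
>
> **Initialization.** Set $\nu_0=\eta$. For every $i$, evaluate $\phi_{i0}$ at $y$ and open guard $1$. Run SETTLE.
>
> **General step (a batch).**
>
> 1. Repeat $\lceil8SK\rceil$ times: draw $i$ with probability $\omega_i/S$, evaluate $\phi_{i0}$ at $v$, add the cut, and run SETTLE.
> 2. Evaluate every $\phi_{i0}$ at $v$, without changing the model. Put $r_i=\min\{2,\ \max(W_i+\theta Q_i)-\max W_i\}$.
> 3. If $\sum_iq_ie^{r_i}>1+\Psi(v)+2\delta$, start another batch.
> 4. Otherwise, for each $i$ with $r_i=2$, replace $Q_i$ by the majorant obtained by evaluating $\phi_{ij_i}$ at $v$. End the round as *accepted*.

Each final $\ell_{ij}$ has an admissible pair $(\zeta_{ij},b_{ij})$ satisfying the last inequality of (8). For $j=0$, take the same convex combination of pairs as of cuts. After every round we add *half* of the final multipliers to the lower certificate:
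$$\begin{aligned}\lambda_i^+&=\lambda_i+\frac\theta2\sum_jd_{ij},\\\lambda_i^+(\bar z_i^+,a_i^+)&=\lambda_i(\bar z_i,a_i)+\frac\theta2\sum_jd_{ij}\big[\beta_{ij}(\zeta_{ij},b_{ij})-(\beta_{ij}-1)(\bar z_i,a_i)\big].\end{aligned}\tag{11}$$

### 3.4. The outer loop

> **GAP REDUCTION**
>
> **Initialization.** Use Lemma 1(iii). Choose any $\bar z_i\in Z^i$ and let $a_i$ be the linearization of $g_i(\cdot,\bar z_i)$ at $x_0$. Set $\lambda_i=\sqrt\eta$, $w_i=\bar q_i=1/m$ and $\theta=\eta$.
>
> **General step.**
>
> 1. Run ROUND with $q=w/\|w\|_1$, and apply (11).
> 2. If the round is accepted:
>    - (a) Apply (6) and multiply each $w_i$ by $e^{r_i}$. Call the round *regular* if this changes $\log\|w\|_1$ by an amount greater than $-H\delta/2$.
>    - (b) Let $q'=w/\|w\|_1$. For all $i$ with $q_i'>\bar q_i$, set $\bar q_i=2q_i'$ and halve $w_i$.
> 3. After a regular round, replace $\theta$ by $\min\{2\theta,1\}$. After any other round, reset $\theta=\eta$.
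> 4. If $J^*>1/2$, report infeasibility. Otherwise, if $\Theta\ge2N$ or $\log\|w\|_1\le-K/2$, return $\bar x$.

By Assumption 3 and the choice of $K$, initially $J^*\ge-1/2$.

## 4. Convergence results

### 4.1. Analysis of a round

**Lemma 2.** *The following statements hold in every round.*

*(i) The value $\mathcal M^*$ never decreases.*

*(ii) Whenever rule 1 of SETTLE does not apply, we have $\nu<H$, $\|v-y\|^2\le4H\delta$, and $d_{iK}<c_{iK}$ for every open $K$th guard.*

*(iii) At a settled model,*
$$0\le\phi_{i0}(v)-\hat\phi_i(v)\le\frac1K,\qquad\phi_{ij_i}(v)\le\frac{j_i+1}K,\qquad\Psi(v)\le\delta.$$
*If moreover $\nu<1/H$, then $\Psi(v)\le-H\delta$.*

*(iv) Update (11) preserves admissibility and decreases $J^*$ by at most $3\delta/2$. In a null round it increases $J^*$ by at least $H\delta/4$.*

*Proof.* (i) Adding a cut increases $\mathcal M$ pointwise. After rule 2, the current $\nu$ lies in the new interval. After rule 3, a hinge is replaced by the linear function that was already used for it in (10), and a nonnegative hinge is added. In both cases the old lower bound (10) remains valid.

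(ii) Since $\Psi\ge-1$ and $p(\eta)\ge0$, the initial model has $\mathcal M^*\ge J^*-\delta$. By (i), this persists. Using $\chi(t)\le t\chi'(t)$ and $p(\nu)\le\delta(2-\nu)$, we get
$$\mathcal L(v)\ge J^*+(\nu-3)\delta+\sum_i\sum_{j\ge1}d_{ij}\frac jK.$$
Both $J$ and $\mathcal L$ are $1$-strongly convex, with minimizers $y$ and $v$ over $X$. Hence
$$\min_X\tfrac12(J+\mathcal L)-J^*\ge\frac12\Big((\nu-3)\delta+\sum_i\sum_{j\ge1}d_{ij}\frac jK+\frac14\|v-y\|^2\Big).\tag{12}$$
If rule 1 does not apply, it follows that
$$\nu\delta+\sum_i\sum_{j\ge1}d_{ij}\frac jK+\frac14\|v-y\|^2<H\delta\le1.$$
This proves (ii), since $c_{iK}=1$. Consequently $\nu_0<H$ and $j_i\le K$ throughout, and SETTLE terminates.

(iii) An affine minorant $\ell$ of a $\Lambda$-smooth function $\phi$ on $\mathbb R^n$ satisfies
$$\|\nabla\phi(x)-\nabla\ell\|^2\le2\Lambda(\phi(x)-\ell(x)).\tag{13}$$
A cut generated at $y$ therefore has error at most $2\eta+\Lambda\|v-y\|^2$ at $v$. By (ii) and (4), this is at most $1/K$. Also, $d_{ij_i}<c_{ij_i}$ implies $\ell_{ij_i}(v)\le j_i/K$. These facts give the first two bounds.

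Since $\nu<2\nu_0$, optimality in $\nu$ gives $\Psi(v)+p'_+(\nu)\le0$. The right derivative $p'_+$ is always at least $-\delta$, and it equals $H\delta$ for $\nu<1/H$.

(iv) We have $d_{i0}\le2He^2q_i\le c_{i0}$. Thus $\theta d_{ij}(\beta_{ij}-1)\le\lambda_i/(K+1)$ for every $j$, and (11) is a convex combination of admissible pairs. By (8), the new function $J^+$ satisfies $J^+\ge\frac12(J+\mathcal L)$. Now use (12) and rule 1. ∎

**Lemma 3.** *Conditionally on the past, the expected number of batches in a round is $O(K)$.*

*Proof.* At a settled model, put
$$E_i=\phi_{i0}(v)-\hat\phi_i(v),\qquad\mathcal E=\sum_iq_i\chi'(\hat\phi_i(v))E_i\le1.$$
We show that $\mathcal E$ controls both the next increase of $\mathcal M^*$ and all later increases.

*The next increase.* Suppose that $i$ is drawn and gives the cut $\ell'$. The new $\hat\phi_i$ dominates $\ell_{i0}+(\ell'-\ell_{i0})/\omega_i$. Using this minorant in (10), the new model is at least
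$$\mathcal M^*+\tfrac12\|x-v\|^2+\frac{d_{i0}}{\omega_i}(\ell'-\ell_{i0})(x).$$
We have $(\ell'-\ell_{i0})(v)\ge E_i-\eta$. By (13), $\|\nabla\ell'-\nabla\ell_{i0}\|^2\le4\Lambda(E_i+\eta)$. Since $\nu<H$, we also have $4\Lambda d_{i0}\le\omega_i$. Minimizing over $x$ shows that $\mathcal M^*$ increases by at least $d_{i0}(E_i-3\eta)/(2\omega_i)$. The increase is also nonnegative, so averaging over $i$ gives
$$\mathbb E[\text{increase}]\ge\frac{\nu_0}{2S}(\mathcal E-23\eta).\tag{14}$$

*Later increases.* Every later model with the same $\nu_0$ has minimum at most
$$\mathcal M^*+4\nu_0\mathcal E.\tag{15}$$
To see this, evaluate it at the present $v$. For a guard $j>j_i$,
$$\ell_{ij}(v)\le\phi_{ij}(v)\le\phi_{ij_i}(v)\le j/K.$$
Its contribution is therefore nonpositive, whether it enters linearly or through a hinge. Replacing an existing hinge by its linear part cannot increase the value either. Finally, $\Psi(v)$ can grow by at most $e^{1/K}\mathcal E\le2\mathcal E$, and its multiplier is at most $2\nu_0$.

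*One batch.* Index the settled models of a batch by $t=0,\dots,B$, where $B=\lceil8SK\rceil$, and put
$$\Gamma_t=\min_{t'\le t}(\mathcal M^*_{t'}+4\nu_0\mathcal E_{t'})-\mathcal M^*_t.$$
Set $\Gamma_t=\mathcal E_t=0$ once $\nu_0$ has doubled or the round has ended. By (15), $0\le\Gamma_t\le4\nu_0\mathcal E_t$. By (14),
$$\mathbb E\Gamma_{t+1}\le\Big(1-\frac1{8S}\Big)\mathbb E\Gamma_t+\frac{23\nu_0\eta}{2S}.$$
Hence $\mathbb E\Gamma_B\le96\nu_0\eta$. One further cut could increase $\mathcal M^*$ by at most $\Gamma_B$. So (14) gives
$$\mathbb E\mathcal E_B\le23\eta+192S\eta\le\delta/4,$$
where the last step uses the choice of $K$. Thus $\mathcal E_B\le\delta/2$ with probability at least $1/2$.

At the test, (9) and the inequality $\chi'\le1+\chi$ yield
$$\sum_iq_ie^{r_i}\le1+\sum_iq_i\chi(\phi_{i0}(v)+\eta)\le1+\Psi(v)+2\mathcal E+8\eta.$$
The test therefore passes if $\mathcal E\le\delta/2$. So each batch, with conditional probability at least $1/2$, ends the round or doubles $\nu_0$. There are at most $\log_2(H/\eta)\le2K$ doublings. ∎

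**Lemma 4.** *In an accepted round, $\max W_i^+\le\max W_i+r_i$, and step 2(a) increases $\log\|w\|_1$ by at most $3\delta$. After a regular round, the next probability vector satisfies $q_i^+\le8Hd_{i0}$.*

*Proof.* If $r_i<2$, the first claim holds by definition. Otherwise, (9) and Lemma 2(iii) bound the increment of the guard's majorant by $1+1/K+\eta\le2$.

By the test, step 2(a) changes $\log\|w\|_1$ by at most $\Psi(v)+2\delta\le3\delta$. In a regular round this forces $\Psi(v)>-H\delta$, so $\nu\ge1/H$ by Lemma 2(iii). Moreover,
$$e^{r_i}\le\chi'(\phi_{i0}(v)+\eta)\le2\chi'(\hat\phi_i(v)).$$
Hence $q_i'\le e^{H\delta/2}q_ie^{r_i}\le4Hd_{i0}$. Step 2(b) at most doubles a normalized weight. ∎

### 4.2. Number of rounds

**Proposition 2.** *GAP REDUCTION stops after $O(KN)$ rounds with a correct answer. If $q^k$ is the probability vector of round $k$, then $\sum_i\max_kq_i^k=O(K)$.*

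*Proof.* Suppose that the algorithm has not stopped after $T$ rounds. Let $T_1$ of them be null, and let $T_2$ be accepted but not regular.

At most $N$ regular rounds have $\theta=1$. Each maximal run of regular rounds contains at most $K$ rounds with $\theta<1$. Hence
$$T\le2N+2K(T_1+T_2).$$
We still have $J^*\le1/2$ and $\log\|w\|_1>-K/2$. Lemmas 2(iv) and 4 therefore give
$$\frac{H\delta}4T_1\le1+\frac32\delta T,\qquad\frac{H\delta}2T_2\le\frac K2+3\delta T.$$
With $H=48K$, these three inequalities imply $T\le(K/12+5)N$. Including the last round, the increases of $\log\|w\|_1$ thus add up to at most $K/4+16$.

Each halving of $w_i$ at least doubles $\bar q_i$, which stays in $[1/m,2]$. So $w_i$ is halved at most $\log_2(2m)$ times. Lemma 4 then gives
$$\max W_i\le K+1+\log(mw_i)+\log(2m)\le\tfrac98K+\log\|w\|_1.$$
If $\Theta\ge2N$, the right side is at most $3K/2$. If $\log\|w\|_1\le-K/2$, it is at most $3K/4$, and $\Theta\ge N$. In both cases (5) gives $F(\bar x)\le3K/(4N)=\frac34\Delta$. The infeasibility report is correct by Section 3.1.

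For the last claim, note that step 2(b) decreases $\log\|w\|_1$ by at least a quarter of the sum of the newly assigned values $\bar q_i$. Before the last round, all decreases add up to at most $K/2+K/4+16\le K$. Therefore $\sum_i\bar q_i\le1+4K$ at the start of the last round. Every round starts with $q_i\le2\bar q_i$, and the $\bar q_i$ never decrease. ∎

### 4.3. Number of oracle calls

*Proof of Proposition 1.* It remains to count calls. By Lemma 1 and the definition of $\beta_{ij}$, one evaluation of $\phi_{ij}$ costs
$$\tilde O(1+s\gamma_{ij}),\qquad\gamma_{ij}:=\frac{\theta c_{ij}}{\lambda_i+\theta c_{ij}}.$$
Let $\lambda_i^k$ be the multiplier at the start of round $k$, and put $A_i^k=\log(\lambda_i^{k+1}/\lambda_i^k)$, with $A_i^0=0$. The multiplier starts at $\sqrt\eta$ and grows by $O(H)$ per round. By Proposition 2,
$$\sum_kA_i^k=O(K)\quad\text{for every }i.\tag{16}$$

*Guards.* For guard $1$, we have $s\gamma_{i1}\le2s\sqrt\eta\le1$. If guard $j\ge2$ is opened in round $k$, then the final multipliers include $d_{i,j-1}=c_{ij}/2$. So $\lambda_i^{k+1}-\lambda_i^k\ge\theta c_{ij}/4$, and
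$$\gamma_{ij}\le4\,\frac{\lambda_i^{k+1}-\lambda_i^k}{\lambda_i^{k+1}}\le4A_i^k.$$
Each guard is evaluated at most twice per round. By (16), the guards cost $\tilde O(m(N+s))$ in total.

*Main functions.* In the first round, and after a round that is not regular, we have $\theta=\eta$ and $s\gamma_{i0}\le15Hs\sqrt\eta\le1$. If round $k-1$ is regular, then $\theta_k\le2\theta_{k-1}$, and Lemma 4 gives
$$\lambda_i^k-\lambda_i^{k-1}\ge\frac{\theta_kq_i^k}{32H}.$$
In round $k$ we therefore have $\gamma_{i0}\le480H^2A_i^{k-1}$.

By Lemma 3, the expected number of evaluations of $\phi_{i0}$ in round $k$, given the past, is $O(K^2\omega_i)$. By (4) this is $\tilde O(1+mq_i^k)$. Up to logarithmic factors, the expected total cost is thus at most the expectation of
$$\sum_i\sum_k(1+mq_i^k)(1+sA_i^{k-1})\le\sum_i\big(1+m\max_kq_i^k\big)\cdot O(KN+Ks).$$
By Proposition 2, the right side is $\tilde O(m(N+s))$ on every sample path.

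Finally, $s\le N$, and the initialization costs $\tilde O(m\sqrt{\kappa_z})$. The total is $\tilde O(mN)$. ∎

## 5. Lower bound

### 5.1. Introduction

We prove Theorem 2 with two families of instances. In both, $X$ and the $Z^i$ are balls centered at the origin, with radii
$$r_x=\tfrac12\sqrt{\epsilon\kappa_x/L}\le R/2,\qquad r_z=\tfrac12\sqrt{\epsilon\kappa_z/L}\le D/2.$$
It suffices to construct convex-concave, $L/2$-smooth functions with $F^*\le0$ for which it is hard to find $x$ with $F(x)<2\epsilon$. We then add the known function
$$\tfrac{\mu_x}2\|x\|^2-\tfrac{\mu_z}2\|z\|^2-\tfrac\epsilon8,$$
whose values on $X\times Z^i$ lie in $[-\epsilon/4,0]$. The bound on $G$ will be immediate from the formulas. Our instances are random, so we may fix the algorithm's random seed.

We use the following fact. Let $e_1,\dots,e_T$ be a uniformly random orthonormal system in $\mathbb R^d$. Let $x$, with $\|x\|\le r$, be determined by $e_1,\dots,e_j$ and by randomness independent of the system. Chebyshev's inequality gives
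$$\Pr\big(|e_t^\top x|\ge\gamma/2\big)\le\frac{4r^2}{\gamma^2(d-T)},\qquad t>j.\tag{17}$$
For fixed $\gamma>0$, a union bound over all queries and all $j,t$ tends to zero as $d\to\infty$.

### 5.2. The cost of optimization

We first build a version of the product $ab$ that is flat near the origin. Take a smooth, compactly supported $\varrho$ with $\varrho(a)=a$ on $[-1,1]$. Define $h$ by $h(0)=h'(0)=0$ and $h''=\|\varrho\|_\infty|\varrho''|$, and put
$$\psi(a,b)=ab-\varrho(a)\varrho(b)+h(a)-h(b),\qquad\psi_\gamma(a,b)=\gamma^2\psi(a/\gamma,b/\gamma).$$
Differentiating twice shows that $\psi_\gamma$ is convex-concave, with a Hessian bounded independently of $\gamma$. It vanishes on $[-\gamma,\gamma]^2$ and satisfies $\psi_\gamma(0,b)\le0$. As $\gamma\to0$, it converges to $ab$ uniformly on bounded sets.

Draw independent orthonormal systems $(e_t)$ and $(e_t')$, and independent uniform indices $i_1,\dots,i_T\in[m]$. Put $\xi_0=r_x/\sqrt T$ and $\xi_t=e_t^\top x$, and define
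$$g_i(x,z)=c_1L\sum_{t:\,i_t=i}\psi_\gamma\big(\xi_{t-1}-\xi_t,\ e_t'^\top z\big).$$
For a small absolute constant $c_1$, these functions are $L/2$-smooth. The point $\xi_0\sum_te_t$ shows that $F^*\le0$.

Suppose that $|\xi_T|\le\gamma$. The differences $\xi_{t-1}-\xi_t$ sum to at least $\xi_0-\gamma$, and they are divided among at most $\min\{m,T\}$ constraints. For some $i$, the vector of its differences thus has norm at least $(\xi_0-\gamma)/\sqrt{T\min\{m,T\}}$. Aligning $z$ with that vector gives, for small $\gamma$,
$$F(x)\ge\frac{c_1Lr_xr_z}{2T\sqrt{\min\{m,T\}}}=\frac{c_1\epsilon\sqrt{\kappa_x\kappa_z}}{8T\sqrt{\min\{m,T\}}}.$$
This is at least $2\epsilon$ for
$$T=\Big\lfloor c_2\max\big\{(\kappa_x\kappa_z)^{1/3},\sqrt{\kappa_x\kappa_z/m}\big\}\Big\rfloor,$$
where $c_2$ is a small absolute constant. We have $T\ge1$ because $\kappa_x\kappa_z\ge C$.

Consider an idealized oracle with a counter $j$, initially $0$. If $j<T$ and the queried index is $i_{j+1}$, it increments $j$. It then answers using only the terms $t\le j$. A query made at counter value $j$ depends on no $e_t$ or $e_t'$ with $t>j$. By (17), with probability $1-o(1)$, all omitted terms vanish near all queries, so the real and idealized runs coincide. With the same probability, the output has $|\xi_T|\le\gamma$ unless the counter reaches $T$.

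Each index $i_{j+1}$ is uniform given the past. It is therefore found within $m/2$ queries with probability at most $1/2$. To reach $T$ within $mT/16$ queries, this must happen at least $7T/8$ times. By Markov's inequality, that has probability at most $4/7<2/3$. This proves the first and third terms of (2).

**Remark 2.** The argument also applies if a call returns, in addition, the least-norm maximizer of $g_i(x,\cdot)$. For $|a|\le\gamma$, the concave function $\psi_\gamma(a,\cdot)$ is maximal at $0$. The omitted terms therefore do not affect that maximizer, with or without the added quadratic.

### 5.3. The cost of pessimization

If $m=1$ or $\kappa_z$ is bounded by a constant, the middle term of (2) is dominated by the others. Assume otherwise, and let $X=[-r_x,r_x]$.

Put $m'=2\lfloor m/2\rfloor$. Fix signs $\varsigma_i\in\{-1,1\}$ that are balanced on $[m']$, and draw $i^*$ uniformly from $[m']$. For each $i$, draw an independent orthonormal system $(e_t^i)_{t\in[T]}$. Write $\zeta_0=r_z/\sqrt T$, $\zeta_t=(e_t^i)^\top z$ and $\varphi(a)=\frac12[|a|-\gamma]_+^2$. Define
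$$g_i(x,z)=\Omega\Big(\frac{\varsigma_ix}{r_x}+\frac12\Big)-\frac L8\Big(\sum_{t=1}^T\varphi(\zeta_{t-1}-\zeta_t)+\mathbf 1_{\{i\ne i^*\}}\,\varphi(\zeta_T)\Big),$$
where $\Omega=\frac L8(T+1)\varphi(\zeta_0/(T+1))$. These functions are convex-concave and $L/2$-smooth.

For $i=i^*$, the subtracted term has minimum $0$ over $Z^i$, attained when all $\zeta_t=\zeta_0$. For $i\ne i^*$, Jensen's inequality shows that its minimum is $\Omega$. Hence
$$f_{i^*}(x)=\Omega\Big(\frac{\varsigma_{i^*}x}{r_x}+\frac12\Big),\qquad f_i(x)=\Omega\Big(\frac{\varsigma_ix}{r_x}-\frac12\Big)\quad(i\ne i^*).$$
So $F(-\varsigma_{i^*}r_x/2)\le0$, while $F(x)\ge\Omega/2$ whenever $\varsigma_{i^*}x\ge0$. As $\gamma\to0$, the number $\Omega$ tends to $\epsilon\kappa_z/(64T(T+1))$. We can thus ensure $\Omega\ge4\epsilon$ with $T=\lfloor c_3\sqrt{\kappa_z}\rfloor$, for a small absolute constant $c_3$.

Let an idealized oracle answer the $j$th query to constraint $i$ as follows. For $j\le T$, it keeps only the terms $t\le j$ of the sum and omits $\varphi(\zeta_T)$. For $j>T$, it answers as if $i\ne i^*$. The idealized run is independent of $i^*$. By (17), it coincides with the real run, except with probability $o(1)$, provided that $i^*$ receives at most $T$ queries.

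With a budget of $m'T/10$ calls, the index $i^*$ receives more than $T$ queries with probability at most $1/10$. The idealized output has $\varsigma_{i^*}x<0$ with probability at most $1/2$. The success probability is therefore at most $3/5+o(1)<2/3$. This proves the middle term of (2). Choosing the harder of the two families proves Theorem 2. ∎

## 6. Conclusions

Formula (2) gives the dimension-free randomized oracle complexity of smooth robust optimization, up to logarithmic factors, for any number of constraints and in every curvature regime. The worst-case scenarios need to be paid for only polylogarithmically many times, although the decision keeps moving. The nonsmoothness of the lifted Lagrangian and the size of the gradients also cost only logarithms.

The result concerns oracle calls. Our algorithm solves an explicit convex program after each new cut, and we have not optimized its logarithmic factors. Attaining (2) with only projections between calls remains open, as does the corresponding formula for separate smoothness constants in the $xx$, $xz$ and $zz$ blocks.

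## Appendix. Proofs

*Proof of Lemma 1.* We drop the index $i$. Let $\Phi(v,z)$ be the maximand in (7).

(i) The function $\Phi$ is convex in $v$ and $N\mu$-strongly concave in $z$. The gradient $\nabla_v\Phi$ is $(sL/\sigma)$-Lipschitz in $v$, and each partial gradient is $L$-Lipschitz in the other variable. The maximizer is thus $L/(N\mu)$-Lipschitz in $v$. By Danskin's theorem, $\phi^\beta$ is smooth with constant
$$\frac{sL}\sigma+\frac{L^2}{N\mu}=\frac{2L\kappa_z}N\le\Lambda.$$
It is convex as a maximum of convex functions.

Monotonicity in $\beta$ matters only if $s>1$, in which case $h=g$. The part of (7) that depends on $\beta$ is then $\theta$ times
$$\beta\Big[g\Big(v,\bar z+\frac{z-\bar z}\beta\Big)-g(v,\bar z)\Big]+\beta\,[g(v,\bar z)-a(v)].$$
The first summand is nondecreasing in $\beta$ by concavity, and the second by admissibility.

(ii) Maximize $\Phi(v,\cdot)$ by the proximal gradient method, treating $W$ and $Z$ exactly. The remaining concave term is $L_1$-smooth with $L_1=2\sigma L/\beta$, and $L_1/(N\mu)=2s/\beta$. After $t$ steps, the squared distance to the maximizer is at most $(1+\beta/(2s))^{-t}D^2$.

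Let $z'$ and $z$ be the last two iterates. Put $\zeta=\bar z+(z-\bar z)/\beta$, and let $U$ be the linearization of $h(v,\cdot)$ at $\zeta$. The gradient of $W+\theta U$ at $z$ equals $\nabla_z\Phi(v,z)$. By the optimality condition of the last step, it lies within $2L_1\|z-z'\|$ of the normal cone of $Z$ at $z$. Strong concavity gives
$$\max(W+\theta U)-(W+\theta U)(z)\le\frac{2L_1^2\|z-z'\|^2}{N\mu}\le\eta\tag{18}$$
after $O(K(1+s/\beta))$ steps. By concavity of $h(v,\cdot)$, this also implies $\Phi(v,z)\ge\max\Phi(v,\cdot)-\eta$.

Let $b$ be the linearization of $h(\cdot,\zeta)$ at $v$. The pair $(\zeta,b)$ is admissible because $h\le g$. Put
$$\ell=W(z)-\max W+\theta[\beta b-(\beta-1)a],\qquad Q=U-\tfrac\mu2\|\cdot-\zeta\|^2.$$
Then (8) holds, and $Q$ is a majorant at $v$.

If $\beta=1$, then $U(z)=b(v)$. If $\beta>1$, then $h=g$ and $z-\zeta=(\beta-1)(\zeta-\bar z)$, so
$$U(z)=\beta U(\zeta)-(\beta-1)U(\bar z)\le\beta b(v)-(\beta-1)a(v).$$
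In both cases $(W+\theta U)(z)-\max W\le\ell(v)\le\phi^\beta(v)$. Together with (18) and $Q\le U$, this proves (9).

(iii) Run $O(K\sqrt{\kappa_z})$ steps of accelerated projected gradient ascent with feasible iterates on $g(x_0,\cdot)$ (Nesterov 2018), obtaining $z'$. Take one projected gradient step from $z'$ to $\zeta$, and let
$$Q(z)=g(x_0,\zeta)+\nabla_zg(x_0,\zeta)^\top(z-\zeta)-\tfrac\mu2\|z-\zeta\|^2.$$
Then $Q\ge g(x_0,\cdot)$ on $Z$. As in (18),
$$\max Q\le g(x_0,\zeta)+\frac{2L^2\|\zeta-z'\|^2}\mu\le F(x_0)+\frac1N.$$
Take $W=NQ$ and use $F(x_0)\le K/N$. ∎

## References

Ben-Tal A, El Ghaoui L, Nemirovski A (2009) *Robust Optimization*. Princeton University Press.

Ben-Tal A, Hazan E, Koren T, Mannor S (2015) Oracle-based robust optimization via online learning. *Operations Research* 63(3):628–638.

Carmon Y, Jambulapati A, Jin Y, Sidford A (2021) Thinking inside the ball: Near-optimal minimization of the maximal loss. *COLT*. arXiv:2105.01778.

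Carmon Y, Jambulapati A, Jin Y, Sidford A (2024) A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. *SODA*. arXiv:2311.10886.

Cutkosky A (2019) Anytime online-to-batch, optimism and acceleration. *ICML*.

Dawid AP, de Rooij S, Shafer G, Shen A, Vereshchagin N, Vovk V (2011) Insuring against loss of evidence in game-theoretic probability. *Statistics & Probability Letters* 81(1):157–162.

Ho-Nguyen N, Kılınç-Karzan F (2018) Online first-order framework for robust convex optimization. *Operations Research* 66(6):1670–1692.

Karmarkar I, O'Carroll L, Sidford A (2026) Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.

Lan G (2015) Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Mathematical Programming* 149:1–45.

Lin T, Jin C, Jordan MI (2020) Near-optimal algorithms for minimax optimization. *COLT*.

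Mairal J (2015) Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM Journal on Optimization* 25(2):829–855.

Mutapcic A, Boyd S (2009) Cutting-set methods for robust convex optimization with pessimizing oracles. *Optimization Methods & Software* 24(3):381–406.

Nesterov Y (2018) *Lectures on Convex Optimization*. Springer.

Ouyang Y, Xu Y (2021) Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Mathematical Programming* 185:1–35.

Podlipnova I, Dorofeev I, Dorn Y, Nguyen NT, Fomin I, Gasnikov A (2027) Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851.

Postek K, Shtern S (2021) First-order algorithms for robust optimization problems via convex-concave saddle-point Lagrangian reformulation. arXiv:2101.02669.

Shalev-Shwartz S, Zhang T (2013) Stochastic dual coordinate ascent methods for regularized loss minimization. *Journal of Machine Learning Research* 14:567–599.

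Thilakasiri D, Boob D (2026) First-order methods for variational inequality problems with semi-infinite constraints. arXiv:2610.33329.

Tu K, Chen Z, Yue MC (2024) A max-min-max algorithm for large-scale robust optimization. Preprint, Optimization Online.

Woodworth B, Srebro N (2016) Tight complexity bounds for optimizing composite objectives. *NeurIPS*.

Yao Y, Lin Q, Yang T (2023) Deterministic and stochastic accelerated gradient method for convex semi-infinite optimization. arXiv:2310.10993.

Zhang J, Hong M, Zhang S (2022) On lower iteration complexity bounds for the convex concave saddle point problems. *Mathematical Programming* 194:901–935.
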